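# A Minimax-Optimal Algorithm for Safe Reinforcement Learning with Unsafe States and Rare Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic linear mixture MDPs in which every possible transition of every executed policy must satisfy an unknown linear constraint. Shi, Liang and Shroff gave a regret bound $\tilde O(d^{3/2}H^3\sqrt K/\Delta_c)$ and a lower bound $\tilde\Omega(\max\{dH\sqrt K,H/\Delta_c^2\})$. Here $d$ is the dimension, $H$ the horizon, $K$ the number of episodes and $\Delta_c$ a safety margin. We close this gap: under their conditions, the minimax regret is $\tilde\Theta(\min\{HK,\,dH^2\sqrt K/\Delta_c\})$. This is a special case of matching upper and lower bounds under a weaker assumption, which allows states of unknown safety and arbitrarily rare transitions. If the transitions that matter for safety have probability $q$, the optimal regret scales as $\min\{\sqrt{K/q},K^{2/3}\}$, and we determine its dependence on the dimension, horizon and margin in both regimes. The algorithm uses one safety bonus and has no initialization phase.

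## 1 Introduction

A learner that controls a vehicle or a power grid must avoid failure at every step, including the steps spent on learning. When states can be unsafe, checking the current action is not enough, because that action may commit the system to a later failure. Random transitions add a second difficulty. Every possible outcome has to be certified, while only the realized outcome is measured.

Shi, Liang and Shroff [1] formulated this problem for linear mixture MDPs. Their upper and lower bounds differ by a factor $H^2\sqrt d$ even for a constant margin. The margin also multiplies $\sqrt K$ in their upper bound, but appears only in a $K$-independent term of their lower bound. This leaves the following question: *what is the optimal regret under instantaneous hard constraints, and how do unsafe states and rare transitions affect it?*

### 1.1 Our Contributions

Take the noise level to be constant, and let $\Delta\ge\Delta_c$ be the margin of a known safe transition. We assume that, at $m$ steps of an episode, a good plan can be pulled towards that transition at a proportional loss of value. The transitions that need certification have probability at least $q$, and pulling back raises this bound towards $\nu$. We show that the minimax regret is

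$$
\tilde\Theta\left(H\min\left\{K,\ \frac d\Delta\sqrt{\frac{mHK}{q}},\ \Big(\frac{d^2m^2HK^2}{\nu\Delta^2}\Big)^{1/3}\right\}\right).
$$

The conditions of [1], made precise in Section 4, imply our assumption with $m=H$ and $q=\nu=1$. We therefore improve Theorem 2 of [1] by a factor $H\sqrt d$, and we prove that the new rate is optimal. The norm bounds on features and parameters now enter only through logarithms.

The algorithm has three components. **Idea I**, from [1], certifies subgraphs backwards in time. **Idea II** pays a large reward, at most once per episode, for observing an uncertain safety value. This reward grows polynomially with $K$, so errors in the transition model that are usually of lower order could dominate the regret. **Idea III** prevents this with a least-squares estimator whose cumulative squared Hellinger error is $\tilde O(d^2)$ per step, for any number of successors.

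### 1.2 Related Work

**Instantaneous constraints on actions:** Shrinking an action towards a known safe one is a standard argument in safe linear bandits [2] and safe linear MDPs [3]. Roknilamouki et al. [4] corrected the analysis of [3] and obtained regret $\tilde O((1+1/\tau)\sqrt{d^3H^4K})$ for margin $\tau$. In these models every state has a known safe action, and the constrained quantity is measured whenever the action is played. The bandit lower bound of [5], like that of [1], keeps the margin separate from $\sqrt K$.

**Step-wise constraints with violations:** The algorithms of [6, 7, 8] may violate the constraint while learning. In the tabular setting, Zuo et al. [8] show that rare successors make unsafe actions harder to eliminate. For zero violation in the model of [1], we know of no bound better than that of [1].

**Estimation and exploration:** Our estimator combines variance and uncertainty weights [9, 10] with regression on all next-state indicators [11]. Hellinger distance is used for model-based RL in [12], and Lemma 3 is a known subadditivity property [13]. Our bonus adapts R-max [14], in the smoothed form of Nouri and Littman [15]. The change from $\sqrt K$ to $K^{2/3}$ when information must be paid for is familiar from partial monitoring [16].

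## 2 Problem Formulation

### 2.1 Linear Mixture MDPs with Instantaneous Hard Constraints

There are $K$ episodes of $H$ steps, each starting at $s_1$. The rewards $r_h(s,a)\in[0,1]$ and a feature map $\phi$ into $\mathbb R^d$ are known. A transition $e=(s,a,s')$ at step $h$ has probability and safety value

$$
P_h(s'|s,a)=\langle\mu_h,\phi(e)\rangle,\qquad c_h(e)=\langle\gamma_h,\phi(e)\rangle\in[0,1],
$$

where $\mu_h,\gamma_h$ are unknown and have Euclidean norm at most $L$. After the transition $e_h^k=(s_h^k,a_h^k,s_{h+1}^k)$, the learner observes $\hat c_h^k=c_h(e_h^k)+\zeta_h^k$. The noise is conditionally centered and $\sigma$-sub-Gaussian. A transition is *safe* if $c_h(e)\le\bar c$, where $\bar c\le1$ is known. We treat step $H$ like the other steps.

As in [1], the supports $\mathcal S_h(s,a)$ of the kernels are known, and

$$
\Big\|\sum_{s'\in\mathcal S_h(s,a)}\phi(s,a,s')V(s')\Big\|_2\le D\quad\text{for all }V:\mathcal S\to[0,H].
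$$

Supports are finite, of any size. Choosing indicator functions for $V$ gives

$$
DL\ge1,\qquad\|\phi(e)\|_2\le D,\qquad\sum_{s'\in\mathcal S_h(s,a)}\|\phi(s,a,s')\|_2\le2dD.\tag{1}
$$

The state and action spaces may be infinite. We assume that maxima over actions are attained.

### 2.2 Subgraphs and Performance Metric

The *subgraph* of a deterministic Markov policy consists of the transitions it makes with positive probability. The policy is *safe* if all of them are safe. Let $V_h^*$ be the value function of an optimal safe policy. The learner must choose safe policies $\pi^1,\dots,\pi^K$, and its regret is

$$
R=\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi^k}(s_1)\big).
$$

## 3 A Minimax-Optimal Safe Algorithm

We keep the first assumption of [1].

**Assumption 1 (Seed subgraph).** The subgraph of one safe policy is known. At each step $h$ it contains a transition with feature $\phi_h^0$ and known safety value $c_h^0$, and $\Delta:=\bar c-\max_hc_h^0>0$.

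The *offset* of a transition is $x_h(e)=\phi(e)-\phi_h^0$, so that $c_h(e)=c_h^0+\langle\gamma_h,x_h(e)\rangle$. A transition is *known safe* if it lies in the seed subgraph or $L\|x_h(e)\|_2\le\Delta$. For a confidence level $p\in(0,1)$, put

$$
\iota=\log\frac{8dHKDL}{p\Delta},\qquad\bar\sigma=\max\{\sigma,\Delta\},\qquad N=\Big(\frac{d\bar\sigma}{\Delta}\Big)^2,\qquad\beta=12\sqrt d\,\iota .
$$

> **Algorithm 1** (parameter $\rho>0$). In each episode $k$:
>
> *Step 1.* Update the safety estimates (2).
>
> *Step 2.* Compute the certified sets (3), for $h=H,\dots,1$.
>
> *Step 3.* Update the transition estimates (6)–(7).
>
> *Step 4.* Compute $J_h^k$ by (5), for $h=H,\dots,1$.
>
> *Step 5.* Execute the policy $\pi^k$ that attains the maxima in (5).

**Idea I: Certifying subgraphs backwards.** Write $x_h^\tau=x_h(e_h^\tau)$ and set

$$
\Lambda_h^k=\frac{\bar\sigma^2}{L^2}I+\sum_{\tau<k}x_h^\tau x_h^{\tau\top},\qquad
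\hat\gamma_h^k=(\Lambda_h^k)^{-1}\sum_{\tau<k}x_h^\tau(\hat c_h^\tau-c_h^0),\qquad
w_h^k(x)=3\bar\sigma\sqrt{d\iota}\,\|x\|_{(\Lambda_h^k)^{-1}}.\tag{2}
$$

A transition with offset $x$ is *certified* if it is known safe or $c_h^0+\langle\hat\gamma_h^k,x\rangle+w_h^k(x)\le\bar c$. Starting from $\mathcal S_{H+1}^k=\mathcal S$, define

$$
\begin{aligned}
\mathcal A_h^k(s)&=\{a:\ (s,a,s')\text{ is certified and }s'\in\mathcal S_{h+1}^k\text{ for all }s'\in\mathcal S_h(s,a)\},\\
\mathcal S_h^k&=\{s:\mathcal A_h^k(s)\neq\emptyset\}.
\end{aligned}\tag{3}
$$

**Idea II: Paying once for safety information.** Define the uncertainty of a transition by

$$
u_h^k(e)=\min\{1,\ 4w_h^k(x_h(e))^2/\Delta^2\}.\tag{4}
$$

The planner pretends that $e$ ends the episode with probability $u_h^k(e)$ and then pays $H+\rho$. Thus $J_{H+1}^k=0$ and, for $s\in\mathcal S_h^k$,

$$
J_h^k(s)=\max_{a\in\mathcal A_h^k(s)}\ \max_{Q\in\mathcal P_h^k(s,a)}\Big\{r_h(s,a)+\sum_{s'}Q(s')\big[(H+\rho)u+(1-u)J_{h+1}^k(s')\big]\Big\},\tag{5}
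$$

where $u=u_h^k(s,a,s')$ and $\mathcal P_h^k(s,a)$ is defined below. These values are not clipped at $H$, so even a rare and distant uncertain transition can influence the current action.

**Idea III: Estimating transitions in Hellinger distance.** Define recursively

$$
\Sigma_h^k=L^{-2}I+\sum_{\tau<k}G_h^\tau(s_h^\tau,a_h^\tau),\qquad
\hat\mu_h^k=(\Sigma_h^k)^{-1}\sum_{\tau<k}\frac{\phi(e_h^\tau)}{\bar P_h^\tau(e_h^\tau)},\tag{6}
$$

where, for $e=(s,a,s')$ and $\eta_h^k(e)=\beta\|\phi(e)\|_{(\Sigma_h^k)^{-1}}$,

$$
\bar P_h^k(e)=\max\{\langle\hat\mu_h^k,\phi(e)\rangle,0\}+\eta_h^k(e),\qquad
G_h^k(s,a)=\sum_{s'\in\mathcal S_h(s,a)}\frac{\phi(e)\phi(e)^\top}{\bar P_h^k(e)}.\tag{7}
$$

The denominators are positive because $\phi\ne0$ on the support. Let $\mathcal P_h^k(s,a)$ be the set of distributions $Q$ on $\mathcal S_h(s,a)$ with $|Q(s')-\langle\hat\mu_h^k,\phi(e)\rangle|\le\eta_h^k(e)$ for all $s'$. If this set is empty, we use all distributions on $\mathcal S_h(s,a)$. The inner maximum in (5) is found by sorting the successors.

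## 4 Theoretical Results

A single assumption replaces the star-convexity and Lipschitz assumptions of [1]. It divides the episode into $m$ blocks. A *plan* is a deterministic Markov policy for one block, run from a given state.

**Assumption 2 (Retractability).** Let $B>0$ and $0\le q\le\nu\le1$, with $\nu>0$. There are steps $1=h_1<\dots<h_{m+1}=H+1$, sets $\mathcal Z_b\subseteq\mathcal S$ and functions $W_b:\mathcal Z_b\to(-\infty,H+1-h_b]$ with

$$
s_1\in\mathcal Z_1,\qquad W_1(s_1)\ge V_1^*(s_1),\qquad\mathcal Z_{m+1}=\mathcal S,\qquad W_{m+1}=0.
$$

For each $b\le m$ and $s\in\mathcal Z_b$, there are finite sets $\mathcal X_h\subseteq\{x:c_h^0+\langle\gamma_h,x\rangle\le\bar c\}$, for $h_b\le h<h_{b+1}$, and plans $\pi_\alpha$ from $s$, for $0<\alpha\le1$, such that:

- **(a)** every transition of $\pi_\alpha$ at step $h$ is known safe or has offset in $\alpha\mathcal X_h$, and $\pi_\alpha$ ends in $\mathcal Z_{b+1}$;
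- **(b)** $\mathbb E_{\pi_\alpha}\big[\sum_{h_b\le h<h_{b+1}}r_h+W_{b+1}(s_{h_{b+1}})\big]\ge W_b(s)-B(1-\alpha)$;
- **(c)** for each $h$ and $x\in\mathcal X_h$, the offset at step $h$ equals $\alpha x$ with probability at least $\alpha q+(1-\alpha)\nu$.

The learner does not need to know the steps $h_b$, the sets, the functions or the plans. Nothing is required of other states, so they may be unsafe.

For example, suppose that each action $a$ has versions $a_\alpha$ with the same successors, offsets multiplied by $\alpha$, and $r_h(s,a_\alpha)\ge\alpha r_h(s,a)$. Linearity gives
$$P_h(s'|s,a_\alpha)=\alpha P_h(s'|s,a)+(1-\alpha)\langle\mu_h,\phi_h^0\rangle.$$
Assumption 2 then holds with $m=B=H$, with $W$ the optimal safe value, $\nu=\min_h\langle\mu_h,\phi_h^0\rangle$, and $q$ the infimum of the positive transition probabilities. Appendix F gives examples with states of unknown safety.

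**The conditions of [1].** Let $X_h(s,a)$ be the matrix with columns $x_h(s,a,s')$, for $s'\in\mathcal S_h(s,a)$, and let $\|X\|$ denote the largest column norm. We read the remaining hypotheses of [1] as follows.

- **(S1) Star convexity.** Multiplying the columns of $X_h(s,a)$ by any numbers in $[0,1]$ gives either zero or $X_h(s,a')$ for some action $a'$.
- **(S2) Lipschitz rewards and transitions.** There is $\delta\in[0,1]$ with the following property. For a pair $(s^*,a^*)$ of the optimal subgraph at step $h$ and a safe pair $(s,a)$, put
$$f=f_h(s,a;s^*)=\frac{\|X_h(s,a)-X_h(s^*,a^*)\|}{\|X_h(s^*,a^*)\|}.$$
Then $r_h(s^*,a^*)-r_h(s,a)\le\delta f\,r_h(s^*,a^*)$. If $h<H$ and $s_i,s_i^*$ are the $i$-th successors of the two pairs, then $s_i$ has a safe action $a_i$ with $f_{h+1}(s_i,a_i;s_i^*)\le\delta f$.
- **(S3) Positive margin.** $\Delta_c:=\Delta-\Delta_\phi>0$, where $\Delta_\phi$ is $L$ times the largest distance between two columns of one matrix $X_h(s,a)$.

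Two points involve interpretation. First, the statement in [1] normalizes the multipliers in (S1) to sum to one. We omit this normalization, because it makes the condition empty for deterministic transitions and the proofs in [1] use multipliers that are all close to one. Second, [1] does not specify how descendants are paired in (S2), and we pair them by index.

**Proposition 1.** Conditions (S1)–(S3) imply Assumption 2 with $m=H$, $q=\nu=1$ and $B=\min\{H,1/(1-\delta)\}$.

The proof, in Appendix G, also shows that (S1) forces uniform transition probabilities and gives every state a safe action. Assumption 2 imposes neither restriction.

### 4.1 Performance Guarantees and a Matching Lower Bound

**Theorem 1 (Safety).** Under Assumption 1 and for any $\rho>0$, with probability at least $1-p$ all policies executed by Algorithm 1 are safe.

Define
$$
\Psi=\min\left\{\sqrt{\frac{mHNK}{q}},\ \Big(\frac{m^2HNK^2}{\nu}\Big)^{1/3}\right\},
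$$
where the first entry is infinite if $q=0$.

**Theorem 2 (Regret).** Under Assumptions 1 and 2, run Algorithm 1 with $\rho=B\Psi/(HN)$. There is an absolute constant $C$ such that, with probability at least $1-p$, all executed policies are safe and

$$
R\le C\iota^3\big(B\Psi+dH^{3/2}\sqrt K+H^2N\big).
$$

If $B=H$, then on the same event $R\le C\iota^3H\min\{K,\Psi\}$.

**Theorem 3 (Lower bound).** Let $d\ge4$, $2\le m\le H$, $0<B\le H$ and $0<\Delta\le\min\{\sigma,1/2\}$. Let $\nu=1/n$ for an integer $n$, where either $n=q=1$, or $n\ge2$ and $0<q\le\nu$.

For each $K$ there is a finite family of instances, differing only in $(\gamma_h)$, that satisfy Assumptions 1 and 2 with these parameters, $L=\sqrt2$ and $D=2nH\lfloor H/m\rfloor$. If an algorithm is safe in all episodes with probability at least $3/4$ on each instance, then on some instance

$$
\mathbb E R\ge B\min\{K,\Psi\}/5000 .
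$$

For $B=H$ the two theorems match up to logarithms, for every $K$. To compare expectations, take $p=1/(4K)$ in Theorem 2.

**Corollary 1 (The setting of [1]).**

1. Under Assumption 1 and (S1)–(S3), Algorithm 1 is safe and has regret $\tilde O(\bar\sigma dH^2\sqrt K/\Delta)$ with probability at least $1-p$. If $\delta<1$ is known, it can be tuned to have regret
$$\tilde O\Big(dH^{3/2}\sqrt K+\frac{\bar\sigma dH\sqrt K}{(1-\delta)\Delta}+H^2N\Big).$$
2. For $d\ge4$, $H\ge2$ and $\Delta_c\le\min\{\sigma,1/2\}$, the minimax regret under these conditions is $\Omega(\min\{HK,\sigma dH^2\sqrt K/\Delta_c\})$.
3. Suppose (S1) is required only when all columns have the same multiplier. Then the minimax regret can be $\Omega(K^{2/3})$ with $d,H,\sigma,D,L$ and $1/\Delta_c$ bounded.

Since $\Delta\ge\Delta_c$, part 1 gives the improvement stated in the introduction. Part 3 shows that no $\sqrt K$ bound in these parameters holds under the weaker reading of star convexity.

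### 4.2 Proof Sketch for Theorem 2

Write $\mathrm{Hel}(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ for the squared Hellinger distance. Let $\mathcal E_c$ be the event that $|\langle\hat\gamma_h^k-\gamma_h,x\rangle|\le w_h^k(x)$ for all $h,k,x$. Let $\mathcal E_P$ be the event that $\|\hat\mu_h^k-\mu_h\|_{\Sigma_h^k}\le\beta$ for all $h,k$. On $\mathcal E_P$, every set $\mathcal P_h^k(s,a)$ contains the true kernel.

**Step I: Trading value for information.** A plan that must be pulled back far contains an uncertain transition, and therefore earns a bonus. If that transition is too rare, pulling back further makes it visible.

**Lemma 1 (Near-optimism).** On $\mathcal E_c\cap\mathcal E_P$, we have $J_1^k(s_1)\ge V_1^*(s_1)-mg$ for all $k$, where
$$g=\min\Big\{\frac{B^2}{4\rho q},\ \sqrt{\frac{8B^3}{\rho\nu}}\Big\}.$$

**Step II: Bounding the model error.** Put $\kappa_h^k(s,a)=\min\{2,\,4\beta^2\operatorname{tr}((\Sigma_h^k)^{-1}G_h^k(s,a))\}$.

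**Lemma 2 (Transition estimates).** The event $\mathcal E_P$ has probability at least $1-He^{-\iota}$. On it, $\mathrm{Hel}(P_h(\cdot|s,a),Q)\le\kappa_h^k(s,a)$ for all $Q\in\mathcal P_h^k(s,a)$. Moreover, for each $h$ we always have $\sum_k\kappa_h^k(s_h^k,a_h^k)\le2304\,d^2\iota^3$.

**Step III: Passing to trajectories.**

**Lemma 3 (Subadditivity; cf. [13]).** Let $\mathbb P,\mathbb Q$ be the trajectory laws of one policy under finitely supported kernels $(P_h)$ and $(Q_h)$. Then
$$\mathrm{Hel}(\mathbb P,\mathbb Q)\le15\,\mathbb E_{\mathbb P}\sum_h\mathrm{Hel}\big(P_h(\cdot|s_h,a_h),Q_h(\cdot|s_h,a_h)\big).$$

The bonus is paid at most once per episode. Lemmas 2 and 3 therefore show that model error inflates it by only $\tilde O((H+\rho)Hd^2)$ in total, beyond a factor of two. Its total under the true model is $\tilde O((H+\rho)HN)$, and $N\ge d^2$. Balancing $\rho HN$ against $Kmg$ gives $B\Psi$. The appendices contain the full proofs.

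## 5 Conclusion

We have determined, up to logarithms, the minimax regret in the setting of [1] and in a larger class with unsafe states and rare transitions. Two limitations remain. The best choice of $\rho$ depends on $(m,B,q,\nu)$, although safety does not. Also, as in [1], planning requires maximization over certified actions, and we make no running-time claim for infinite state or action spaces.

## Appendix A. Proof of Theorem 1

We use two standard inequalities. For $\Sigma\succ0$ and $G\succeq0$,

$$
\operatorname{tr}((\Sigma+G)^{-1}G)\le\log\frac{\det(\Sigma+G)}{\det\Sigma},\qquad
\min\{1,\operatorname{tr}(\Sigma^{-1}G)\}\le2\log\frac{\det(\Sigma+G)}{\det\Sigma}.\tag{8}
$$

Both follow by diagonalizing $\Sigma^{-1/2}G\Sigma^{-1/2}$.

**Lemma 4 (Safety estimates).** The event $\mathcal E_c$ has probability at least $1-He^{-\iota}$. For each $h$ we always have $\sum_ku_h^k(e_h^k)\le144N\iota^2$.

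*Proof.* Fix $h$ and omit it. Offsets have norm at most $2D$, so for $k\le K+1$,
$$\log(\det\Lambda^k/\det\Lambda^1)\le d\log(1+4KD^2L^2/\Delta^2)\le2d\iota.$$
Theorem 1 of [17] applies to predictable vectors and conditionally $\sigma$-sub-Gaussian noise. It states that, with probability at least $1-e^{-\iota}$, for all $k$,
$$
\Big\|\sum_{\tau<k}x^\tau\zeta^\tau\Big\|_{(\Lambda^k)^{-1}}^2\le\sigma^2\Big(2\iota+\log\frac{\det\Lambda^k}{\det\Lambda^1}\Big).
$$
Regularization contributes at most $\bar\sigma$, so $\|\hat\gamma^k-\gamma\|_{\Lambda^k}\le2\sigma\sqrt{d\iota}+\bar\sigma\le3\bar\sigma\sqrt{d\iota}$. Cauchy–Schwarz and a union bound over $h$ prove the first claim.

For the second, $u^k(e^k)\le(36N\iota/d)\min\{1,\|x^k\|^2_{(\Lambda^k)^{-1}}\}$. By (8), these minima sum to at most $4d\iota$. ∎

The seed subgraph is always certified, so $s_1\in\mathcal S_1^k$ and the algorithm is well defined. By (3), every transition in the subgraph of $\pi^k$ is certified. On $\mathcal E_c$, certified transitions are safe. Since $He^{-\iota}\le p$, Theorem 1 follows. ∎

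## Appendix B. Proof of Lemma 1

Fix $k$. We prove by backward induction on $b$ that $\mathcal Z_b\subseteq\mathcal S_{h_b}^k$ and
$$J_{h_b}^k\ge W_b-(m+1-b)g\quad\text{on }\mathcal Z_b.$$
This holds for $b=m+1$. Now take $b\le m$ and $s\in\mathcal Z_b$, with its sets $\mathcal X_h$ and plans $\pi_\alpha$. Let

$$
\omega=\max_h\max_{x\in\mathcal X_h}\frac{2w_h^k(x)}\Delta,\qquad\alpha_0=\frac1{1+\omega},\qquad y=1-\alpha_0=\alpha_0\omega,
$$

with $\omega=0$ if all the sets are empty. For $\alpha\le\alpha_0$ and $x\in\mathcal X_h$,

$$
\langle\hat\gamma_h^k,\alpha x\rangle+w_h^k(\alpha x)\le\alpha\big(\langle\gamma_h,x\rangle+2w_h^k(x)\big)\le\alpha(1+\omega)(\bar c-c_h^0)\le\bar c-c_h^0 .
$$

By (a) and the induction hypothesis, $\pi_\alpha$ uses only actions from the sets (3). In particular $s\in\mathcal S_{h_b}^k$.

Let $U=1-\prod_h(1-u_h^k)$ and $F=\sum_hr_h+W_{b+1}(s_{h_{b+1}})$, where $h$ ranges over the block. Then $F\le H$. Substitute $\pi_\alpha$ and the true kernel into (5). Each reward is nonnegative and receives weight at least $1-U$, so

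$$
\begin{aligned}
J_{h_b}^k(s)&\ge\mathbb E\big[(1-U)(F-(m-b)g)+(H+\rho)U\big]\\
&\ge\mathbb EF+\rho\,\mathbb EU-(m-b)g .
\end{aligned}
$$

If $x$ attains $\omega$, a transition with offset $\alpha x$ has uncertainty $(\alpha\omega)^2$. Since $U\ge\max_hu_h^k$, conditions (b) and (c) give $J_{h_b}^k(s)\ge W_b(s)-(m-b)g-\Gamma(\alpha)$, where
$$
\Gamma(\alpha)=B(1-\alpha)-\rho\big(\alpha q+(1-\alpha)\nu\big)(\alpha\omega)^2 .
$$

It remains to find $\alpha\le\alpha_0$ with $\Gamma(\alpha)\le g$. Since $\nu\ge q$,
$$\Gamma(\alpha_0)\le By-\rho qy^2\le B^2/(4\rho q).$$
If $y^2\le8B/(\rho\nu)$, then also $\Gamma(\alpha_0)\le By\le\sqrt{8B^3/(\rho\nu)}$. Otherwise $\Gamma(\alpha_0/2)\le B-\rho\nu y^2/8\le0$. This completes the induction, and $b=1$ gives the lemma. ∎

## Appendix C. Proof of Lemma 2

Fix $h$. Write $\Sigma_k=\Sigma_h^k$ and $G_k=G_h^k(s_h^k,a_h^k)$, and omit $h$ elsewhere.

**Determinant bound.** Let $\lambda_k$ be the largest eigenvalue of $\Sigma_k$. Since $\bar P^k(e)\ge\|\phi(e)\|_2/\sqrt{\lambda_k}$, (1) gives $\operatorname{tr}G_k\le2dD\sqrt{\lambda_k}$. Hence $\sqrt{\lambda_{k+1}}\le\sqrt{\lambda_k}+dD$, and
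$$\log(\det\Sigma_{K+1}/\det\Sigma_1)\le2d\log(1+KdDL)\le2d\iota.$$
Put $t_k=\operatorname{tr}(\Sigma_{k+1}^{-1}G_k)$. By (8),

$$
\sum_kt_k\le2d\iota,\qquad\sum_k\kappa^k(s_h^k,a_h^k)\le4\beta^2\cdot4d\iota=2304\,d^2\iota^3 .
$$

**Concentration.** We adapt the induction of [9] to vector-valued noise. Expectations in this paragraph are conditional on the history up to $(s_h^k,a_h^k)$, which determines $\Sigma_{k+1}$. The vector
$$\xi_k=\phi(e^k)/\bar P^k(e^k)-G_k\mu$$
has mean zero. Since $\bar P^k\ge\eta^k$, it satisfies $\|\xi_k\|_{\Sigma_{k+1}^{-1}}\le2/\beta$.

Let $M_k=\sum_{\tau<k}\xi_\tau$ and $Z_k=\|M_k\|^2_{\Sigma_k^{-1}}$. From $\hat\mu^k-\mu=\Sigma_k^{-1}(M_k-L^{-2}\mu)$ we get
$$\|\hat\mu^k-\mu\|_{\Sigma_k}\le\sqrt{Z_k}+1.$$
Let $I_k$ be the indicator that $Z_\tau\le(\beta-1)^2$ for all $\tau\le k$, and set
$$
Y_k=I_k\big(2M_k^\top\Sigma_{k+1}^{-1}\xi_k+\|\xi_k\|^2_{\Sigma_{k+1}^{-1}}\big).
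$$
If $I_k=1$, then $Z_{k+1}\le\sum_{\tau\le k}Y_\tau$. In that case we also have $P\le\bar P^k$, so
$$\operatorname{Cov}(\xi_k)\preceq\sum_{s'}P\,\phi\phi^\top/(\bar P^k)^2\preceq G_k.$$
It follows that
$$
|Y_k|\le2\beta I_k\|\xi_k\|_{\Sigma_{k+1}^{-1}}\le4,\qquad\mathbb EY_k\le t_k,\qquad\mathbb EY_k^2\le4\beta^2t_k .
$$

Take $\lambda=1/(32d\iota)$. As $e^y\le1+y+y^2$ for $y\le1$, the process $\exp\sum_{\tau\le k}[\lambda Y_\tau-(\lambda+4\lambda^2\beta^2)t_\tau]$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-\iota}$, for all $k$,
$$
\sum_{\tau\le k}Y_\tau\le2d\iota+\frac{\beta^2}4+32d\iota^2\le\frac{\beta^2}2\le(\beta-1)^2 .
$$
On this event, induction gives $I_k=1$ for all $k$. A union bound over $h$ proves the claim about $\mathcal E_P$.

**Hellinger distance.** On $\mathcal E_P$, both $P(s'|s,a)$ and $Q(s')$ lie in $[\max\{\bar P-2\eta,0\},\bar P]$. Their square roots therefore differ by at most $2\eta/\sqrt{\bar P}$. Squaring and summing over $s'$ gives $4\beta^2\operatorname{tr}(\Sigma_k^{-1}G^k(s,a))$. Finally, $\mathrm{Hel}\le2$ always holds. ∎

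## Appendix D. Proof of Lemma 3

Pointwise, $\mathbb Q\le2\mathbb P+2(\sqrt{\mathbb P}-\sqrt{\mathbb Q})^2$. So for any two laws and any $0\le Y\le M$,

$$
\mathbb E_{\mathbb Q}Y\le2\mathbb E_{\mathbb P}Y+2M\,\mathrm{Hel}(\mathbb P,\mathbb Q).\tag{9}
$$

Let $\varepsilon_h$ be the $h$-th summand in the lemma, and let $Z=\sum_h\varepsilon_h$. Define $\mathbb Q'$ by using $Q_h$ when $\varepsilon_1+\dots+\varepsilon_h\le1/2$, and $P_h$ otherwise. Let $Y\le\min\{Z,1/2\}$ be the sum of $\varepsilon_h$ over the steps that use $Q_h$. Put $A=\mathrm{Hel}(\mathbb P,\mathbb Q')$.

Telescope $\sum\sqrt{\mathbb P\mathbb Q'}$ over trajectory prefixes $\tau_h=(s_1,\dots,s_h)$. The arithmetic–geometric mean inequality and (9) then give

$$
A=\sum_h\sum_{\tau_h}\sqrt{\mathbb P(\tau_h)\mathbb Q'(\tau_h)}\;\varepsilon_h\mathbf 1\Big\{\sum_{j\le h}\varepsilon_j\le\tfrac12\Big\}
\le\tfrac12(\mathbb E_{\mathbb P}Y+\mathbb E_{\mathbb Q'}Y)\le\tfrac32\mathbb E_{\mathbb P}Z+\tfrac12A .
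$$

Thus $A\le3\mathbb E_{\mathbb P}Z$. Outside $E=\{Z>1/2\}$, the laws $\mathbb Q$ and $\mathbb Q'$ agree. Hence $\mathbb Q(E)=\mathbb Q'(E)\le2\mathbb P(E)+2A$. By Markov's inequality,
$$
\mathrm{Hel}(\mathbb P,\mathbb Q)\le A+\mathbb P(E)+\mathbb Q(E)\le3A+3\mathbb P(E)\le15\,\mathbb E_{\mathbb P}Z.\qquad∎
$$

## Appendix E. Proof of Theorem 2

Let $\mathbb P_k$ be the true trajectory law of $\pi^k$, and $\mathbb Q_k$ its law under the maximizing kernels in (5). Put $A_k=\mathrm{Hel}(\mathbb P_k,\mathbb Q_k)$ and $U_k=1-\prod_{h=1}^H(1-u_h^k)$. Unrolling (5) gives
$$J_1^k(s_1)\le\mathbb E_{\mathbb Q_k}\Big[\sum_hr_h+(H+\rho)U_k\Big].$$
The total variation distance between the two laws is at most $\sqrt{A_k}$. Together with (9), this yields

$$
J_1^k(s_1)-V_1^{\pi^k}(s_1)\le H\sqrt{A_k}+2(H+\rho)\big(\mathbb E_{\mathbb P_k}U_k+A_k\big).\tag{10}
$$

For adapted variables $X_k\in[0,M]$ with conditional means $\bar X_k$, convexity shows that $\exp\sum_k(\bar X_k/2-X_k)/M$ is a supermartingale. Hence $\sum_k\bar X_k\le2\sum_kX_k+2M\iota$ with probability at least $1-e^{-\iota}$.

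Apply this to $U_k\le\min\{1,\sum_hu_h^k\}$ and to $\sum_h\kappa_h^k(s_h^k,a_h^k)\le2H$. By Lemmas 2–4, with probability at least $1-(2H+2)e^{-\iota}\ge1-p$, both $\mathcal E_c$ and $\mathcal E_P$ hold and
$$
\sum_k\mathbb E_{\mathbb P_k}U_k=O(HN\iota^2),\qquad\sum_kA_k=O(Hd^2\iota^3).
$$
On this event all policies are safe. Sum (10) over $k$, and use Lemma 1, Cauchy–Schwarz and $N\ge d^2$:
$$
R\le Kmg+O\big(\iota^{3/2}dH^{3/2}\sqrt K+\iota^3(H+\rho)HN\big).
$$
We have $\rho HN=B\Psi$. If the first entry attains the minimum defining $\Psi$, then $Kmg\le B\Psi/4$. If the second does, then $Kmg\le\sqrt8B\Psi$. This proves the first bound.

Now let $B=H$, and note that $R\le HK$ always holds. If $K<HN$, then $\Psi\ge K$ and the second bound is immediate. If $K\ge HN$, then $\Psi\ge\sqrt{HNK}$, so both $dH^{3/2}\sqrt K$ and $H^2N$ are at most $H\Psi$. ∎

## Appendix F. Proof of Theorem 3

We use Assouad's method. Put $\ell=\lfloor H/m\rfloor$, $m'=\lfloor m/2\rfloor$, $d'=d-3$, $N'=(d'\sigma/\Delta)^2$, and
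$$
\epsilon=\frac14\min\Big\{\frac1m,\ \sqrt{\frac{N'\ell}{qK}},\ \Big(\frac{N'\ell}{\nu K}\Big)^{1/3}\Big\}.
$$

**The instances.** Block $b\le m$ starts at step $h_b=(b-1)\ell+1$. There the learner chooses $(t_b,v_b)\in[0,1]\times\{\pm1\}^{d'}$. Actions at other steps have no effect. Let $z_0=1$ and $z_b=t_1\cdots t_b$. Every step of block $b$ has reward
$$1-\frac B{2H}(1-z_b).$$

At each step the environment draws $(i,j)\in\{1,\dots,n\}\times\{0,\dots,\ell-1\}$. The state lists the draws and the choices $(t_b,v_b)$ made so far in the episode. The *test step* of block $b$ is $h_b+j$, where $j$ comes from the last draw before the block. For $b=1$ we take $j=0$.

Away from test steps, every feature equals $\phi^0=(1/(n\ell),0,\dots,0)$. At the test step of block $b$, the draw $(i,j)$ has feature $\phi^0+t_bx_i$, where

$$
x_i=\Big(\frac{q_i-1/n}{\ell},\ \ \Delta z_{b-1},\ \ \Delta+\frac{\Delta\epsilon\chi_b}2\mathbf 1_{i=1},\ \ \frac{\Delta\epsilon\chi_b}{2\sqrt{d'}}\mathbf 1_{i=1}\,v_b\Big).
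$$

Here $q_1=q$ and $q_i=(1-q)/(n-1)\ge q$ for $i\ge2$. We set $\chi_b=1$ if $n=1$ or $m=2$, and $\chi_b=z_{b-1}$ otherwise. In the latter case, pulling back in one block weakens the signal in later blocks.

For $\theta=(\theta_h)_h$ with $\theta_h\in\{\pm1\}^{d'}$, let
$$\mu_h=(1,0,\dots,0),\qquad\gamma_h=(0,0,1,-\theta_h/\sqrt{d'}),\qquad\bar c=\Delta,$$
and let the noise be $\mathcal N(0,\sigma^2)$. The stated values of $L$ and $D$ are valid, since $\sum_{s'}\|\phi\|_2\le1+2\Delta n\ell\le2n\ell$.

At a test step $h$, outcome $i$ has probability $t_bq_i+(1-t_b)\nu>0$. Its safety value is

$$
\Delta t_b(1+\epsilon\chi_b\,y_b\mathbf 1_{i=1})\in[0,1],\tag{11}
$$

where $y_b$ is the fraction of coordinates in which $v_b$ and $\theta_h$ differ. All other safety values are zero. When $j\ge1$, a bad choice at step $h_b$ thus leads to a later state that has no safe action.

The seed policy plays $t_b=0$, so its margin is $\Delta$. Playing $(1,\theta_h)$ in every block is safe and earns $V_1^*(s_1)=H$. For Assumption 2, let $\mathcal Z_b$ contain all states at step $h_b$, and put
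$$W_b=(H+1-h_b)\Big(1-\frac B{2H}(1-z_{b-1})\Big).$$
Let $\pi_\alpha$ play $(\alpha,\theta_h)$. Take $\mathcal X_h=\{x_1,\dots,x_n\}$ at the test step and $\mathcal X_h=\emptyset$ elsewhere. Conditions (a)–(c) follow from the formulas above.

**Regret and estimation error.** Draw $\theta$ uniformly, and let $S=\mathbb E\sum_k(1-z^k_{m'+1})$. At least $H/2$ steps lie in blocks $m'+1,\dots,m$, and $z_b$ is nonincreasing. Therefore

$$
\mathbb ER\ge BS/4.\tag{12}
$$

For a safe policy, (11) and $\chi_b\ge z_{b-1}$ give $1/z_b\ge1/z_{b-1}+\epsilon y_b$ whenever $z_b>0$. Since $\epsilon m\le1$, it follows that
$$1-z_{m'+1}\ge\frac\epsilon2\sum_{b=2}^{m'+1}y_b.$$
This also holds if $z_{m'+1}=0$. Safety fails with probability at most $1/4$, so

$$
S\ge\frac\epsilon2\Big(\mathbb E\sum_k\sum_{b=2}^{m'+1}y_b^k-\frac{m'K}4\Big).\tag{13}
$$

Let $\mathcal T$ be the set of $m'\ell$ possible test steps in blocks $2,\dots,m'+1$. For $h\in\mathcal T$ and a coordinate $l$, let $\theta'$ be $\theta$ with $\theta_{h,l}$ flipped. Let $\mathbb P_\theta$ be the law of the whole interaction. Write $\overline{\mathrm{TV}}$ for the average of $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})$ over $(\theta,h,l)$.

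Given $\pi^k$, the law of the states and actions in episode $k$ does not depend on $\theta$, and $h$ is tested with probability $1/\ell$. Hence the probability that $h$ is tested and $v_{b,l}^k=1$ equals $\ell^{-1}\mathbb E_\theta\psi(\pi^k)$, for a fixed function $\psi$ with values in $[0,1]$. The probabilities under $\theta$ and $\theta'$ of testing $h$ with a wrong $l$-th coordinate therefore sum to at least $(1-\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'}))/\ell$. Averaging gives

$$
\mathbb E\sum_k\sum_{b=2}^{m'+1}y_b^k\ge\frac{m'K}2(1-\overline{\mathrm{TV}}).\tag{14}
$$

**Available information.** The flip affects an observation only if $h$ is tested and $i=1$. By (11), that observation contributes $\epsilon^2(t_b\chi_b)^2/(2N')$ to the Kullback–Leibler divergence. In every episode, safe or not,

$$
\sum_{b=2}^{m'+1}\big(t_bq+(1-t_b)\nu\big)(t_b\chi_b)^2\le m'q+\nu(1-z_{m'+1}).
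$$

For $n=1$ this holds because $q=1$. For $m=2$ it holds because $1-t_2\le1-z_2$. Otherwise the $b$-th term is at most $q+\nu(z_{b-1}-z_b)$, and the sum telescopes.

The chain rule, Pinsker's inequality and Jensen's inequality now give
$$
\overline{\mathrm{TV}}^{\,2}\le\frac{\epsilon^2(m'qK+\nu S)}{4N'm'\ell}.
$$
If $S\le\epsilon m'K$, the choice of $\epsilon$ makes the right side smaller than $1/16$. Then (13) and (14) give $S\ge\epsilon m'K/16$. So this last inequality holds in every case.

Finally, $m'\ge m/3$ and $m\ell N'\ge HN/32$. By (12),
$$
\mathbb ER\ge\frac{B\epsilon mK}{192}\ge\frac{B\min\{K,\Psi\}}{768\sqrt{32}}\ge\frac{B\min\{K,\Psi\}}{5000}.
$$
Some $\theta$ has expected regret at least this average. ∎

## Appendix G. Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1.** Let $X_h(s,a)$ have columns $x_1,\dots,x_n$. By (S1),
$$
n\langle\mu_h,\phi_h^0\rangle+\sum_i\alpha_i\langle\mu_h,x_i\rangle=1\quad\text{for all }\alpha\in(0,1]^n .
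$$
Thus $\langle\mu_h,x_i\rangle=0$ for all $i$, and every pair at step $h$ has the same number $n_h$ of equally likely successors. Small multipliers give a safe action at every state.

If $n_h\ge2$, keep one nonzero column and multiply the others by zero. The resulting action shows that $L\|x_i\|_2\le\Delta_\phi<\Delta$. So every transition at such a step is known safe.

Take one block per step, and let $\mathcal Z_h$ contain all states. Put $B_{H+1}=0$ and $B_h=\delta(1+B_{h+1})$, so that $B_h\le B$. Define
$$
W_h(s)=\max_{s^*,a}\{V_h^*(s^*)-B_hf_h(s,a;s^*)\},
$$
where $s^*$ ranges over the optimal subgraph at step $h$ and $a$ over the safe actions at $s$. Then $W_h\le H+1-h$ and $W_1(s_1)\ge V_1^*(s_1)$.

Fix $s$ and a maximizer $(s^*,a)$, and let $f=f_h(s,a;s^*)$. Let $\pi_\alpha$ play an action $a_\alpha$ with matrix $\alpha X_h(s,a)$. This action is safe. Take $\mathcal X_h$ to consist of the single column of $X_h(s,a)$ if $n_h=1$, and to be empty otherwise. Then (a) and (c) hold with $q=\nu=1$.

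The triangle inequality gives $f':=f_h(s,a_\alpha;s^*)\le f+1-\alpha$. Let $s_i$ be the successors of $(s,a_\alpha)$. By (S2) and the uniformity of the transitions,
$$
r_h(s,a_\alpha)+\frac1{n_h}\sum_iW_{h+1}(s_i)\ge V_h^*(s^*)-\delta(1+B_{h+1})f'\ge W_h(s)-B(1-\alpha).
$$
This is (b). ∎

**Proof of Corollary 1.** Part 1 follows from Proposition 1, Theorem 2 and $\Psi\le H\sqrt{NK}$. For its first bound use $B=H$, which is valid for every $\delta$.

For parts 2 and 3, use the instances of Appendix F with $m=B=H$:

- For part 2, take $n=q=1$.
- For part 3, take $H=2$, $n=\lceil1+6/\Delta\rceil$ and $q=\min\{1/n,1/K\}$.

In both cases $\ell=1$ and $\chi_b=1$. Replacing $t_b$ by $\alpha t_b$ multiplies all columns by $\alpha$. This gives (S1) in the first case, and its weaker form in the second.

Next we check (S2). The optimal matrices have the same norm at every step, and this norm is at most $2\Delta$. Consider any two safe pairs at one step, with products $z$ and $\tilde z$ after their actions. The second coordinate shows that their matrices are at distance at least $\Delta|z-\tilde z|$. Their rewards differ by $|z-\tilde z|/2$, and the optimal reward is $1$.

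An action is safe at a successor of one pair exactly when it is safe at the corresponding successor of the other. Playing it at both gives matrices at distance at most $\Delta|z-\tilde z|$. So (S2) holds with $\delta=1$, even when neither pair is optimal.

In part 2 we have $\Delta_\phi=0$, so $\Delta_c=\Delta$. Also $\min\{K,\Psi\}=\min\{K,H\sqrt{NK}\}$.

In part 3 we have $\Delta_\phi\le\sqrt2/(n-1)+\Delta\epsilon\le\Delta/2$, so $\Delta_c\ge\Delta/2$. For fixed $d,\sigma,\Delta$ we have $\Psi=\Theta(K^{2/3})$.

Theorem 3 now gives both claims. ∎
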